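\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\VEC}{vec}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{{\rm N}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
\LARGE\bf Estimating Precision Matrices from Many Small Gaussian Classes in Polynomial Time, without Eigenvalue Bounds
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the estimation of $C$ precision matrices of dimension $p$ from $n$ Gaussian observations per class, when it is not known which classes are similar. Error is measured in the affine invariant distance, truncated at one. We construct a randomized polynomial time estimator with the following guarantee, for a small universal constant $a>0$. If $C$ is large and $p\le C^a$, then with high probability the error in every class $c$ is at most a constant times $r_c+\sqrt{(\log C)/n}+C^{-a}$. Here $r_c$ is the radius of the smallest ball around class $c$ that contains $C^{1-a}$ classes. We assume no eigenvalue bounds, sparsity, separation or cluster model. For clusters of at least $C^{1-a}$ equal matrices and $\log C\le n\le C^{2a}$, the maximum error and the separation needed for exact cluster recovery are minimax optimal up to constants. As a consequence, any mixture of $Q$ nonsingular Gaussians can be learned to total variation error $\epsilon$ in time polynomial in $p$, $Q$ and $1/\epsilon$, provided observations come in groups of size of order $\epsilon^{-2}\log(pQ/\epsilon)$ that share a component. Running times are in real arithmetic, and the constants are too large for practical use.
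\end{abstract}

\section{Introduction}

Quadratic discriminant analysis and the comparison of Gaussian graphical models both call for one precision matrix per class. When each class is small, these matrices can be estimated only by pooling similar classes. The analyst seldom knows which classes those are.

In this work, class $c\in\{1,\ldots,C\}$ contributes $n$ observations from $\N_p(\mu_c,\Sigma_c)$, and all observations are independent. The means and the precision matrices $\Omega_c=\Sigma_c^{-1}$ are fixed and unknown. If class sizes differ, take $n$ to be the smallest. Let $\Sp^p_+$ be the set of positive definite $p\times p$ matrices. We measure error by the affine invariant metric \citep{bhatia}
$$
d(A,A')=\|\log(A^{-1/2}A'A^{-1/2})\|_F,\qquad A,A'\in\Sp^p_+ .
$$
It is unchanged by inverting both matrices, and by any invertible linear change of the variables. Moreover, $\min(1,d)$ is equivalent, up to universal constants, to the total variation distance between the corresponding centered normal distributions.

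The fused graphical lasso \citep{danaher} and ridge fusion \citep{price15} shrink all classes toward each other. \citet{saegusa} use a graph on the classes, which is either given or estimated in advance. \citet{price20} estimate a partition into $Q$ clusters together with the precision matrices, by alternating between penalized likelihood and $k$-means in the Frobenius norm. In their simulations this performs about as well as methods that are told how the classes are related. Their theory concerns a convex subproblem. It leaves open when an efficient algorithm can do without that prior information. For the related problem of clustering single observations, \citet{hao} analyze a penalized EM algorithm started near the truth.

There are two obstacles. First, small classes cannot be compared in pairs. Even testing $\Sigma_c=I$ against alternatives at a small constant Frobenius distance takes $n$ of order $p$ \citep{caima}. Second, no single Frobenius norm suits all classes. For $\kappa\ge4$, the covariance matrices
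$$
{\rm diag}(1,\kappa),\quad {\rm diag}(2,\kappa),\quad {\rm diag}(\kappa,1),\quad {\rm diag}(\kappa,2)
$$
are at mutual distance at least $\log 2$. Yet after any linear change of variables, either the first pair or the last pair satisfies $\|\Sigma-\Sigma'\|_F\le\|\Sigma\|_2/\kappa$.

The first obstacle has been studied for mixtures of $Q$ regressions observed in groups. For isotropic predictors, \citet{konga} obtain polynomial time with groups of size about $\sqrt Q$, and \citet{kongb} obtain quasi-polynomial time with groups of logarithmic size. \citet{jain} allow the predictor distributions to differ, under a bound on their condition numbers. \citet{liuli} introduced implicit moment tensors to cluster spherical Gaussians in polynomial time. \citet{dk} extended that technique to other latent variable models, and a recent preprint gives a polynomial time algorithm for mixtures of linear regressions \citep{mlr}.

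Work on the second obstacle has concerned ungrouped observations. \citet{anderson} cluster well separated centered Gaussians with arbitrary covariances. Their time bound is polynomial in $p$ and triply exponential in $1/w$, where $w$ is the smallest weight. When only a fraction $w$ of the observations come from the Gaussian of interest, \citet{ivkov} find a list of candidate covariances in time $p^{{\rm poly}(1/w)}$. \citet{dklpp} do so in polynomial time, with relative Frobenius error ${\rm poly}(1/w)$. For general Gaussian mixtures, polynomial time density estimation is impossible for statistical query algorithms \citep{dks} and under lattice hardness assumptions \citep{bruna}.

In this article, we show that both obstacles can be overcome once there are polynomially many classes of logarithmic size. Let $r_c$ be the smallest radius such that the closed $d$-ball around $\Omega_c$ contains the matrices of at least $C^{1-a}$ classes. Here $a>0$ is a small universal constant. For $C$ large and $p\le C^a$, our polynomial time estimator satisfies, with high probability and a universal constant $K$,
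\begin{equation}\label{main}
\min\{1,d(\hat\Omega_c,\Omega_c)\}\le K\left(r_c+\sqrt{\frac{\log C}{n}}+C^{-a}\right)\qquad\text{for all }c .
\end{equation}
The matrices $\Omega_1,\ldots,\Omega_C$ are arbitrary. Neither the error nor the number of arithmetic operations depends on their eigenvalues. The last term is dominated by the second when $n\le C^{2a}$, which includes all $n\le p^2$. We also show that the second term is unavoidable, that the first is unavoidable for radii up to order $p/\sqrt n$, and that attaining the second requires polynomially many classes. We know of no earlier polynomial time guarantee for arbitrary covariance matrices with classes this small, even when the clusters are exact and well separated.

\section{Joint estimation by anchored pooling}

\subsection{Methods}\label{methods}

An orthogonal transformation of the observations in class $c$ gives $n-1$ independent $\N_p(0,\Sigma_c)$ vectors, which are independent of the sample mean. We form two halves of $m=\lfloor (n-1)/2\rfloor$ such vectors each.

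The first halves are used to build a list $\Ls=\{M_1,M_2,\ldots\}$ of candidate covariance matrices. This is the main task, and it is described in Section \ref{comp}.

Each class then uses its second half to choose from the list, by the minimum distance method \citep{dl}. Let $E_{jk}$ be the set on which the density of $\N_p(0,M_j)$ exceeds that of $\N_p(0,M_k)$. Let $\hat P_c$ be the empirical distribution of the second half of class $c$. Let $\tilde P_i$ be the empirical distribution of $m$ vectors simulated from $\N_p(0,M_i)$. The \emph{anchored pooling estimator} is
\begin{equation}\label{select}
\hat\Omega_c=M_{i(c)}^{-1},\qquad i(c)\in\arg\min_i\ \max_{j,k}|\tilde P_i(E_{jk})-\hat P_c(E_{jk})| .
\end{equation}
If the list is empty, we set $\hat\Omega_c=I$.

\subsection{Contrasts}

Fix a block size $b$. A block $x_1,\ldots,x_b$ of independent $\N_p(0,\Sigma)$ vectors gives the statistic $W=b^{-1/2}\sum_{i=1}^b x_ix_i^T$. Let $W'$ be an independent block statistic from $\N_p(0,\Sigma')$, and put $Y=W-W'$. Write $\ip{A}{A'}=\tr(A^TA')$ and $\|A\|_\Sigma=\|\Sigma^{1/2}A\Sigma^{1/2}\|_F$. For symmetric $A$,
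\begin{equation}\label{second}
\E\ip{A}{Y}^2=b\ip{A}{\Sigma-\Sigma'}^2+2\|A\|_\Sigma^2+2\|A\|_{\Sigma'}^2 .
\end{equation}

Fix an integer $t$. A \emph{contrast} is a real multilinear function $F$ of $k\le 2t$ symmetric matrices. Its size for the pair $(\Sigma,\Sigma')$ is
$$
\|F\|_{\Sigma,\Sigma'}=\{\E F(Y_1,\ldots,Y_k)^2\}^{1/2},
$$
where $Y_1,\ldots,Y_k$ are independent copies of $Y$. This is symmetric in $\Sigma$ and $\Sigma'$, and it is positive unless $F$ is identically zero.

To compare a class with a reference class, called the \emph{anchor}, we evaluate $F$ twice. One evaluation uses differences between the two classes, and the other uses differences within the anchor. We reject the class if the first value is much larger than the second. We will see that this test rarely rejects a class close to the anchor, \emph{whatever the contrast is}. Contrasts learned in unrelated coordinate systems can therefore be used together.

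\section{Computation}\label{comp}

\subsection{Overview}\label{overview}

The algorithm maintains a dictionary of contrasts. In each round it picks a new anchor and pools the classes that the dictionary does not reject. It then whitens by the pooled covariance matrix and learns further contrasts in those coordinates. For a suitable anchor, either the pooled matrix is accurate or the new contrasts exclude a noticeable fraction of the classes for the first time. Progress is measured by that fraction, so the number of rounds does not depend on any condition number.

Several ingredients are borrowed. The alternation between whitening and filtering appears in \citet{bv} and \citet{dklpp}. The recursive compression of tensor products in Section \ref{learn} follows \citet{liuli} and \citet{dk}. Cross products of independent parts of a group are used by \citet{konga}, and trimming by leverage by \citet{dv}. What we add is the dictionary of self-normalized tests and its progress argument. We also control the compression through a trace bound, since without a cluster model there is no bound on rank.

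We describe the algorithm for an arbitrary distribution $\pi$ on $\Sp^p_+$. A \emph{draw} generates an unobserved $\Sigma\sim\pi$ and returns $18tb$ independent $\N_p(0,\Sigma)$ vectors. Every step uses new, independent draws.

Let $\Lambda\ge16$ be a universal integer, specified in the proof of Lemma \ref{norms}. Set
$$
B=\Lambda^t,\qquad L=B^{180},\qquad H=BL^8,\qquad K_0=\Lambda^{1351}+1,\qquad K_1=32(K_0+1).
$$
We have not tried to reduce these exponents. Throughout this section, $t$ exceeds a sufficiently large universal constant, and
\begin{equation}\label{standing}
p\le B,\qquad 4K_1^2\le b\le B^2 .
\end{equation}
We count real arithmetic operations. Generating a normal variable or a uniform index counts as one operation, and a symmetric eigendecomposition has cubic cost. The letter $K$ denotes a universal constant that may change from line to line.

\subsection{Contrast learning algorithm}\label{learn}

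The input is a matrix $M\in\Sp^p_+$. Write $\tilde Y=\VEC(M^{-1/2}YM^{-1/2})$. The algorithm constructs matrices $\Pi_1,\ldots,\Pi_t$, each with at most $L^{16}$ orthonormal rows. They define
$$
U_0=1,\qquad Z_j=U_{j-1}\otimes\tilde Y_j,\qquad U_j=\Pi_jZ_j .
$$
Thus $Z_j$ is multilinear in $Y_1,\ldots,Y_j$, and its dimension is at most $L^{16}p^2\le H^2$. Put $T=2L^7H$. For $j=1,\ldots,t$, do the following.

\begin{enumerate}
\item Take $L^{49}$ pairs of draws. Each pair supplies $18t$ block differences. Use them to form 18 copies $Z^{(1)},\ldots,Z^{(18)}$ of $Z_j$, which are independent given the two covariance matrices.
\item For each pair, let $\chi=1$ if $|\ip{Z^{(2i-1)}}{Z^{(2i)}}|\le T$ for all $i=1,\ldots,8$. Otherwise let $\chi=0$.
\item Let $\hat\Gamma_j$ be the symmetric part of the average of $\chi Z^{(17)}(Z^{(18)})^T$ over the pairs.
\item Let the rows of $\Pi_j$ be orthonormal eigenvectors of $\hat\Gamma_j$ for its $L^{16}$ largest eigenvalues. If the dimension is smaller than $L^{16}$, take $\Pi_j=I$.
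\item Output the contrast
$$
F_j(Y_1,\ldots,Y_{2j})=\ip{Z_j(Y_1,\ldots,Y_j)}{Z_j(Y_{j+1},\ldots,Y_{2j})} .
$$
\end{enumerate}
Each $F_j$ is stored through $M$ and $\Pi_1,\ldots,\Pi_{j-1}$, so it can be evaluated in time polynomial in $B$.

\subsection{Anchored pooling algorithm}\label{pool}

Start with an empty dictionary $\Fs$ and an empty list $\Ls$. Repeat the following round $B^{21}$ times.

\begin{enumerate}
\item Take one draw as the anchor, with block statistics $W^0_1,\ldots,W^0_{4t}$. Put $Y^0_j=W^0_{2t+j}-W^0_j$ for $j\le2t$.
\item Take $N=B^{41}$ further draws. For each, form $Y_j=W_j-W_j^0$ from its first $2t$ blocks. \emph{Accept} the draw if
$$
|F(Y_1,Y_2,\ldots)|\le L^3|F(Y^0_1,Y^0_2,\ldots)|\qquad\text{for every }F\in\Fs .
$$
\item Take one unused observation $x_i$ from each accepted draw. Let $\mathcal I$ be the set of accepted indices, and write $G=N^{-1}\sum_{i\in\mathcal I}x_ix_i^T$. While some $i\in\mathcal I$ has $x_i^TG^{-1}x_i>B^{15}$, remove it from $\mathcal I$ and recompute $G$. If $G$ is ever singular, end the round.
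\item Put $\tau=|\mathcal I|/N$, and add $M=G/\tau$ to $\Ls$.
\item For each power of two $\sigma\in[2,4B^2]$, run the algorithm of Section \ref{learn} with input $\sigma M$. Add the resulting contrasts to $\Fs$.
\end{enumerate}

A round adds at most $B$ contrasts, so $|\Fs|\le B^{22}$ throughout. There is a universal constant $K_2$ such that running the algorithm for every power of two $b$ allowed by \eqref{standing} takes at most $B^{K_2}$ draws and operations in total.

To apply this to the data, set $a=1/(8K_2)$ and let $t$ be the largest integer with $B^{K_2}\le C^{1/4}$. A draw is implemented by picking a class uniformly at random and reading from its first half. We run the algorithm for every power of two $b$ that satisfies \eqref{standing} and $18tb\le m$. The union of the resulting lists is used in \eqref{select}. No number of clusters or other tuning parameter is required.

\subsection{Convergence analysis of the anchored pooling algorithm}

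We first show that the size of a contrast is stable under small changes of either covariance matrix. We also show that one evaluation determines this size up to a power of $B$.

\begin{lemma}\label{norms}
Let $F$ be a nonzero contrast.
\begin{enumerate}
\item[(i)] If $d(\Sigma',\Sigma'')\le b^{-1/2}$, then $\|F\|_{\Sigma,\Sigma'}\le B\|F\|_{\Sigma,\Sigma''}$ for every $\Sigma$.
\item[(ii)] Let $F$ be evaluated at independent block differences from $(\Sigma,\Sigma')$. For every $u>0$,
$$
\Prob(|F|\le u\|F\|_{\Sigma,\Sigma'})\le Bu^{1/4},\qquad \Prob(|F|\ge u^{-1}\|F\|_{\Sigma,\Sigma'})\le u^2 .
$$
\end{enumerate}
\end{lemma}

The proofs of this and all later results are in the Appendix. The next lemma says that, for each direction, the learned contrasts detect almost all pairs that differ substantially in that direction. It requires nothing of $\pi$.

\begin{lemma}\label{witness}
Run the algorithm of Section \ref{learn} with input $M$.
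\begin{enumerate}
\item[(i)] If $\Sigma_*\preceq M/2$, then $\|F_j\|_{\Sigma_*,\Sigma_*}\le H$ for all $j$.
\item[(ii)] With probability at least $0.9$, the following holds for every symmetric $V$ with $\|V\|_F=1$. The set of pairs $(\Sigma,\Sigma')$ such that
$$
\sqrt b\,\ip{V}{M^{-1/2}(\Sigma-\Sigma')M^{-1/2}}\ge K_0
\quad\text{and}\quad
\max_{j\le t}\|F_j\|_{\Sigma,\Sigma'}\le L^7H
$$
has $\pi\otimes\pi$ measure at most $B^{-21}$.
\end{enumerate}
\end{lemma}

Now fix a target $\Sigma_*\in\Sp^p_+$, which is used only in the analysis. Define
$$
\Ns=\{\Sigma:d(\Sigma,\Sigma_*)\le b^{-1/2}\},\qquad
\Us=\{\Sigma:\|F\|_{\Sigma,\Sigma_*}\le L^6\|F\|_{\Sigma_*,\Sigma_*}\text{ for all }F\in\Fs\}.
$$
The set $\Us$ contains the matrices that the current dictionary has not separated from the target. It can only shrink.

\begin{lemma}\label{progress}
Suppose $\pi(\Ns)\ge1/B$. Conditionally on all earlier rounds, with probability at least $1/(2B)$ a round either adds to $\Ls$ a matrix $M$ with $d(M,\Sigma_*)\le2K_1b^{-1/2}$, or decreases $\pi(\Us)$ by at least $B^{-19}$.
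\end{lemma}

A round that does neither causes no harm, because Lemma \ref{norms} applies to every contrast. This gives the convergence result.

\begin{theorem}\label{list}
Let $t$ be sufficiently large and assume \eqref{standing}. Let $\pi$ be any distribution on $\Sp^p_+$, and let $\Sigma_*$ satisfy $\pi\{\Sigma:d(\Sigma,\Sigma_*)\le b^{-1/2}\}\ge1/B$. With probability at least $1-e^{-B}$, the anchored pooling algorithm returns a list containing a matrix $M$ with
$$
d(M,\Sigma_*)\le2K_1b^{-1/2}.
$$
\end{theorem}

\section{Estimation accuracy and cluster recovery}

\subsection{Upper bounds}

Our main result follows by taking $\pi$ to be the empirical distribution of $\Sigma_1,\ldots,\Sigma_C$.

\begin{theorem}\label{upper}
There are universal constants $a>0$, $K\ge1$ and $C_0$ such that the following holds. Let $C\ge C_0$ and $p\le C^a$, and let the means and precision matrices of the Gaussian classes be arbitrary. Define
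$$
r_c=\min\left\{r\ge0:\ \#\{c':d(\Omega_{c'},\Omega_c)\le r\}\ge C^{1-a}\right\}.
$$
The anchored pooling estimator uses a number of operations polynomial in $C$, $n$ and $p$. It satisfies \eqref{main} with probability at least $1-C^{-1/2}$.
\end{theorem}

The bound for class $c$ depends only on its nearest $C^{1-a}$ classes. The other classes form the vast majority, and they need have no structure beyond being Gaussian. When there are clusters, we can recover them.

\begin{corollary}\label{clusters}
Under the conditions of Theorem \ref{upper}, let $D_1,\ldots,D_Q$ partition the classes into sets of size at least $C^{1-a}$. Suppose that $d(\Omega_c,\Omega_{c'})\le\rho$ within each set, and that $d(\Omega_c,\Omega_{c'})\ge\Delta$ between different sets. Put
$$
\delta=K\{\rho+\sqrt{(\log C)/n}+C^{-a}\}.
$$
If $\min(\Delta,1)>5\delta$, then joining $c$ and $c'$ whenever $d(\hat\Omega_c,\hat\Omega_{c'})\le3\delta$ recovers the partition with probability at least $1-C^{-1/2}$.
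\end{corollary}

On this event, any procedure that is given the true partition can be reproduced exactly. This includes the convex, known-partition versions of the two estimators of \citet{price20}. The rule does not use $Q$ or $\Delta$, and it allows as many as $C^a$ clusters.

\subsection{Lower bounds}

The next result uses standard testing arguments. It applies to all procedures, whatever their running time.

\begin{theorem}\label{lower}
Suppose the means are known to be zero. For every estimator, each conclusion below holds with probability at least $1/2$ for some configuration of the stated form.
\begin{enumerate}
\item[(i)] Let $C$ be sufficiently large, $n\ge\log C$ and $\Delta=\sqrt{(\log C)/n}$. There are two distinct precision matrices, at distance $\Delta$, each shared by at least $C/4$ classes. Then $\max_cd(\hat\Omega_c,\Omega_c)\ge\Delta/2$. In the same sense, every estimator of the partition is incorrect.
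\item[(ii)] Let $0<\rho\le\min(1/2,p/\sqrt n)$. We have $\Omega_2=\cdots=\Omega_C=I$ and $d(\Omega_1,I)\le\rho$. Then $d(\hat\Omega_1,\Omega_1)\ge\rho/80$.
\item[(iii)] All $C$ matrices are equal. Then $d(\hat\Omega_1,\Omega_1)\ge\min(1/2,p/\sqrt{nC})/80$.
\end{enumerate}
\end{theorem}

For clusters of at least $C^{1-a}$ equal matrices and $\log C\le n\le C^{2a}$, part (i) matches Theorem \ref{upper} and Corollary \ref{clusters} up to constants. Part (ii) accounts for the term $r_c$. By part (iii), a vanishing error of order $\sqrt{(\log C)/n}$ requires $C\log C$ to be at least of order $p^2$.

\subsection{Mixtures of Gaussians observed in groups}

Adding one coordinate turns a mean vector into part of a covariance matrix. This extends the result to general mixtures.

\begin{corollary}\label{mixtures}
Let $P$ be any mixture of $Q$ nonsingular normal distributions on $\mathbb R^p$, and let $0<\epsilon<1/2$. Suppose we observe independent groups. Each group consists of $n$ independent observations from one unobserved component, chosen according to the mixing weights. If $n\ge K\epsilon^{-2}\log(pQ/\epsilon)$, then a number of groups and operations polynomial in $p$, $Q$ and $1/\epsilon$ suffices to find a normal mixture $\hat P$ with $\TV(\hat P,P)\le\epsilon$, with probability at least $0.9$. The mixture $\hat P$ may have more than $Q$ components.
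\end{corollary}

There is no condition on the weights, the means, the eigenvalues or the separation. For fixed $\epsilon$, groups of logarithmic size therefore remove the computational barrier that \citet{dks} and \citet{bruna} found for single observations.

These results establish what is possible in polynomial time. The exponent $a$ is very small and the constant $K$ is very large, so we do not propose the algorithm for data analysis in its present form. We have not studied rounding error, and we use the normality of every class. Our bounds say nothing about classes of size $o(\log C)$, for which cluster recovery may still be possible under very large separation.

\section{Appendix}

We use the following comparisons. Let $f=\|A^{-1/2}A'A^{-1/2}-I\|_F$, and let $\KL$ and $\TV$ refer to $\N_p(0,A')$ and $\N_p(0,A)$. Scalar inequalities for the eigenvalues, together with Pinsker's inequality, give
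\begin{equation}\label{compare}
d\le1\ \Longrightarrow\ f\le2d,\quad \KL\le d^2/2,\quad \TV\le d/2;
\qquad\qquad
f\le1/2\ \Longrightarrow\ d\le2f .
\end{equation}
\citet{dmr} prove that $\TV\ge\min(1,f)/100$. Hence
\begin{equation}\label{tvlower}
\min(1,d)\le200\,\TV .
\end{equation}

\subsection{Proof of Lemma \ref{norms}}

\begin{proof}
(i) By \eqref{compare} and the Cauchy--Schwarz inequality,
$$
|\ip{A}{\Sigma'-\Sigma''}|\le2b^{-1/2}\|A\|_{\Sigma''}.
$$
Also $\Sigma'\preceq e\Sigma''$, so $\|A\|_{\Sigma'}\le e\|A\|_{\Sigma''}$. The right side of \eqref{second} is therefore at most
$$
2b\ip{A}{\Sigma-\Sigma''}^2+2\|A\|_\Sigma^2+(8+2e^2)\|A\|^2_{\Sigma''}.
$$
This is at most 16 times the value of \eqref{second} for the pair $(\Sigma,\Sigma'')$. A contrast is linear in each argument when the others are fixed, so we may change the distribution of one argument at a time. This gives $\|F\|_{\Sigma,\Sigma'}\le4^{2t}\|F\|_{\Sigma,\Sigma''}$, and $4^{2t}\le B$.

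(ii) The second bound is Markov's inequality. For the first we use the inequality of \citet{cw}: a nonzero polynomial $q$ of degree at most four in any number of independent normal variables satisfies
$$
\Prob\{|q|\le u(\E q^2)^{1/2}\}\le K_{\rm CW}u^{1/4}\qquad\text{for all }u>0,
$$
with $K_{\rm CW}$ universal. If $q\ge0$, it follows that
$$
\E(q/\E q)^{-1/8}\le1+\int_1^\infty K_{\rm CW}y^{-2}\,dy=1+K_{\rm CW}.
$$
Let $F$ have $k$ arguments, and put $q_j=\E(F^2\mid Y_1,\ldots,Y_j)$. Given $Y_1,\ldots,Y_{j-1}$, the variable $q_j$ is a nonnegative polynomial of degree at most four in normal variables, with mean $q_{j-1}$. By induction it is almost surely positive, and
$$
\E(q_k/q_0)^{-1/8}\le(1+K_{\rm CW})^{2t}.
$$
Choose $\Lambda\ge\max\{16,(1+K_{\rm CW})^2\}$, so that the right side is at most $B$. Since $q_k=F^2$ and $q_0=\|F\|_{\Sigma,\Sigma'}^2$, Markov's inequality gives the claim.
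\end{proof}

\subsection{Proof of Lemma \ref{witness}}

\begin{proof}
Write $\theta=(\Sigma,\Sigma')$. Let $\E_\theta$ denote expectation over block differences from this pair, with the matrices $\Pi_j$ held fixed. Put $z_j(\theta)=\E_\theta Z_j$ and $h_j(\theta)=\|F_j\|_{\Sigma,\Sigma'}$. By independence, $h_j=\|\E_\theta Z_jZ_j^T\|_F$. Since $Z_j$ has dimension at most $H^2$,
\begin{equation}\label{hbounds}
\|z_j\|^2\le h_j,\qquad \E_\theta\|Z_j\|^2\le Hh_j .
\end{equation}

(i) Let $\theta=(\Sigma_*,\Sigma_*)$ with $\Sigma_*\preceq M/2$. Then \eqref{second} gives $\E_\theta\tilde Y\tilde Y^T\preceq I$. This bound on the second moment is preserved by tensor products of independent vectors, and by multiplication by $\Pi_j$. Hence $\E_\theta Z_jZ_j^T\preceq I$, and so $h_j\le H$.

(ii) We first show that each projection loses little in every direction. Fix $j$ and condition on $\Pi_1,\ldots,\Pi_{j-1}$. Let
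$$
\omega_j(\theta)=\E_\theta\chi=\Prob_\theta(|F_j|\le T)^8 .
$$
If $h_j\le L^7H=T/2$, then $\omega_j\ge(3/4)^8>1/10$. Whenever $h_j>0$, Lemma \ref{norms}(ii) gives $\Prob_\theta(|F_j|\le T)\le B(T/h_j)^{1/4}$. Applying this to four of the eight factors, and then to all eight, shows that for every $\theta$
\begin{equation}\label{weights}
\omega_jh_j\le B^4T,\qquad \omega_jh_j^2\le B^8T^2 .
\end{equation}
The mean of $\hat\Gamma_j$ is
$$
\Gamma_j=\int\omega_jz_jz_j^T\,d(\pi\otimes\pi)\succeq0 .
$$
By \eqref{hbounds} and \eqref{weights},
$$
\tr\Gamma_j\le B^4T=2B^5L^{15},\qquad
\E\|\hat\Gamma_j-\Gamma_j\|_F^2\le L^{-49}H^2B^8T^2=4B^{12}L^{-3}.
$$
Thus, with probability at least $1-4tB^{12}/L\ge0.9$, we have $\|\hat\Gamma_j-\Gamma_j\|_F\le1/L$ for all $j$. We work on this event.

Let $y$ satisfy $\|y\|\le1$ and $\Pi_jy=0$. The eigenvalue of $\Gamma_j$ in position $L^{16}+1$, in decreasing order, is at most $\tr(\Gamma_j)/L^{16}$. By Weyl's inequality and the definition of $\Pi_j$,
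\begin{equation}\label{residual}
y^T\Gamma_jy\le\frac{\tr\Gamma_j}{L^{16}}+\frac2L\le\frac{4B^5}{L}.
\end{equation}

Now fix $V$ and put $v=\VEC(V)$. Define $v_0=1$ and $v_j=\Pi_j(v_{j-1}\otimes v)$, so that $\|v_j\|\le1$. Let
$$
y_j=(I-\Pi_j^T\Pi_j)(v_{j-1}\otimes v),\qquad
s_j(\theta)=\ip{\E_\theta U_j}{v_j},\qquad
e_j(\theta)=\ip{z_j(\theta)}{y_j}.
$$
Since $z_j=\E_\theta U_{j-1}\otimes\E_\theta\tilde Y$, we have $s_0=1$ and
\begin{equation}\label{recursion}
s_j=s_{j-1}\ip{\E_\theta\tilde Y}{v}-e_j .
\end{equation}
By \eqref{residual}, $\int\omega_je_j^2\,d(\pi\otimes\pi)\le4B^5/L$. The set of $\theta$ with $\max_jh_j\le L^7H$ and $\max_j|e_j|>1$ therefore has measure at most $40tB^5/L\le B^{-21}$.

It remains to show that every pair described in the lemma lies in this set. Such a pair has $\ip{\E_\theta\tilde Y}{v}\ge K_0$ and $\max_jh_j\le L^7H$. Suppose it also has $\max_j|e_j|\le1$. Then \eqref{recursion} gives $s_j\ge(K_0-1)^j$ by induction. Consequently,
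$$
h_t\ge\|z_t\|^2\ge s_t^2\ge(K_0-1)^{2t}=B^{2702}>B^{2701}=L^7H,
$$
which is a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{progress}}

\begin{proof}
Condition on the earlier rounds. Let $\Us$ and $\Us'$ denote the sets of unseparated matrices before and after this round. With probability at least $1/B$, the covariance matrix $\Sigma_0$ of the anchor belongs to $\Ns$. Fix such a $\Sigma_0$. We will use three further events, each of conditional probability at least $0.9$. This suffices because $0.9^3>1/2$.

\emph{Step 1: the accepted draws.} Consider a draw in step 2 of the algorithm, with covariance matrix $\Sigma$. Call it \emph{typical} if, for every nonzero $F\in\Fs$, both ratios
$$
\frac{|F(Y_1,Y_2,\ldots)|}{\|F\|_{\Sigma,\Sigma_0}}
\qquad\text{and}\qquad
\frac{|F(Y^0_1,Y^0_2,\ldots)|}{\|F\|_{\Sigma_0,\Sigma_0}}
$$
lie in $[1/L,L]$. By Lemma \ref{norms}(ii) and a union bound, a draw is atypical with probability at most
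$$
2B^{22}(BL^{-1/4}+L^{-2})\le4B^{-22}.
$$
By Markov's inequality, with probability at least $0.9$ the data of the anchor are such that the conditional probability of an atypical draw is at most $B^{-20}$. Fix such data. The $N$ draws, with their acceptance indicators, are now independent and identically distributed.

If $\Sigma\in\Ns$, two applications of Lemma \ref{norms}(i) give $\|F\|_{\Sigma,\Sigma_0}\le B^2\|F\|_{\Sigma_0,\Sigma_0}$. Since $B^2L^2\le L^3$, a typical draw with $\Sigma\in\Ns$ is accepted. Conversely, a typical accepted draw satisfies
$$
\|F\|_{\Sigma,\Sigma_*}\le B\|F\|_{\Sigma,\Sigma_0}\le BL^5\|F\|_{\Sigma_0,\Sigma_0}\le B^3L^5\|F\|_{\Sigma_*,\Sigma_*}
$$
for all $F\in\Fs$, so its covariance matrix lies in $\Us$. Define the measure $\pi_{\rm acc}(d\Sigma)=\Prob(\text{accept}\mid\Sigma)\,\pi(d\Sigma)$. Then $\pi_{\rm acc}\le\pi$, and
\begin{equation}\label{accepted}
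\pi_{\rm acc}(\Ns)\ge\frac1{2B},\qquad \pi_{\rm acc}(\Us^c)\le B^{-20}.
\end{equation}

\emph{Step 2: trimming.} Define the measures
$$
\nu=\int\N_p(0,\Sigma)\,\pi_{\rm acc}(d\Sigma),\qquad
\hat\nu=\frac1N\sum_{i\text{ accepted}}\delta_{x_i}.
$$
Given its covariance matrix, $x_i$ is independent of acceptance. Hence $\hat\nu(E)$ has mean $\nu(E)$ for every measurable set $E$.

Let $\mathcal E$ be the family of sets $\{x:x^TAx>u,\ x^TA'x\le u'\}$, where $A,A'$ are symmetric and $u,u'$ are real. These sets are intersections of two halfspaces in the variable $xx^T$, so $\mathcal E$ has VC dimension at most $Kp^2$. For a family of VC dimension $k$, the expected uniform deviation of an empirical measure based on $N$ observations is at most $K\sqrt{k/N}$ \citep[Section 8.3]{vershynin}. Since $p\le B$ and $N=B^{41}$, with probability at least $0.9$,
\begin{equation}\label{vc}
\sup_{E\in\mathcal E}|\hat\nu(E)-\nu(E)|\le B^{-19}.
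\end{equation}
We assume \eqref{vc} from now on.

Call an accepted observation a \emph{core point} if $x^T\Sigma_*^{-1}x\le10p$. For $y\ne0$, let
$$
E_y=\{x:(y^Tx)^2>y^T\Sigma_*y/100,\ \ x^T\Sigma_*^{-1}x\le10p\}.
$$
If $\Sigma\in\Ns$, then $e^{-1}\Sigma_*\preceq\Sigma\preceq e\Sigma_*$. Under $\N_p(0,\Sigma)$, the first condition in $E_y$ then fails with probability at most $0.14$, and the second with probability at most $e/10$. So $E_y$ has probability at least $1/2$. By \eqref{accepted} and \eqref{vc}, $\hat\nu(E_y)\ge1/(5B)$ for every $y\neq0$. It follows that
$$
\frac1N\sum_{\text{core}}x_ix_i^T\succeq\frac{\Sigma_*}{500B}\succeq B^{-2}\Sigma_* .
$$
As long as all core points remain, each satisfies $x^TG^{-1}x\le10pB^2\le B^{15}$. Thus no core point is ever removed, and the round reaches step 4 with
\begin{equation}\label{core}
\tau\ge\frac1{5B},\qquad M\succeq G\succeq B^{-2}\Sigma_* .
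\end{equation}
The matrix $G$ only decreases during trimming. Hence a removed point still violates the threshold at the end. The retained points are therefore exactly the accepted points with $x^TG^{-1}x\le B^{15}$ for the final $G$.

\emph{Step 3: if $M$ is inaccurate, many classes are responsible.} From here on, write all vectors and matrices in the coordinates $x\mapsto M^{-1/2}x$. Then $M=I$ and $G=\tau I$. Put
$$
s=\|\Sigma_*\|_2,\qquad R=\|I-\Sigma_*\|_F .
$$
By \eqref{core}, $s\le B^2$. So $R$, $\|\Sigma_*\|_F$ and $\tr\Sigma_*$ are all at most $B^3$.

If $R\le K_1b^{-1/2}$, then $R\le1/2$ by \eqref{standing}. In that case \eqref{compare} gives $d(M,\Sigma_*)\le2K_1b^{-1/2}$, and we are done. Assume instead that $R>K_1b^{-1/2}$. In particular, $R\ge1/B$.

Let $V_1=(I-\Sigma_*)/R$ and $V_2=I/\sqrt p$, both of unit Frobenius norm. Define
$$
\As_k=\{\Sigma:\ip{V_k}{\Sigma-\Sigma_*}>R/4\},\quad k=1,2,\qquad \As=\As_1\cup\As_2 .
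$$
We claim that
\begin{equation}\label{mass}
\pi_{\rm acc}(\As)\ge B^{-18}.
\end{equation}
To prove this, consider
$$
g(x)=\ip{V_1}{xx^T-\Sigma_*}\,1(\|x\|^2\le\tau B^{15}).
$$
We have $|g|\le2B^{15}$. By the description of the retained points,
$$
\int g\,d\hat\nu=\tau\ip{V_1}{I-\Sigma_*}=\tau R .
$$
For $u>0$, the sets $\{g>u\}$ and $\{g<-u\}$ belong to $\mathcal E$. Integrating \eqref{vc} over $u$ gives
$$
\int g\,d\nu\ge\tau R-4B^{-4}.
$$

Now let $\Sigma\notin\As$ and $x\sim\N_p(0,\Sigma)$. Because $\Sigma\notin\As_2$, we have $\tr\Sigma\le B^3+\sqrt pR/4\le B^5$. Hence $\E\|x\|^4\le3B^{10}$. The truncation level $\tau B^{15}$ is at least $B^{14}/5$. It is exceeded with probability at most $5B^{-9}$, and when it is exceeded $|\ip{V_1}{xx^T-\Sigma_*}|\le2\|x\|^2$. Therefore
$$
\E g(x)\le\ip{V_1}{\Sigma-\Sigma_*}+\frac{2\,\E\|x\|^4}{B^{14}/5}\le\frac R4+30B^{-4}.
$$
By \eqref{vc} we also have
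$$
(1-5B^{-9})\,\pi_{\rm acc}(\As^c)\le\nu(\|x\|^2\le\tau B^{15})\le\tau+B^{-19},
$$
so $\pi_{\rm acc}(\As^c)\le2\tau$. Splitting $\int g\,d\nu$ according to whether $\Sigma\in\As$ now gives
$$
\tau R-4B^{-4}\le\frac{\tau R}2+30B^{-4}+2B^{15}\pi_{\rm acc}(\As).
$$
Since $\tau R/2\ge B^{-2}/10$, this proves \eqref{mass}. Together with \eqref{accepted}, it yields
\begin{equation}\label{before}
\pi(\As\cap\Us)\ge B^{-18}-B^{-20}.
\end{equation}

\emph{Step 4: the new contrasts separate these classes.} One of the values of $\sigma$ in step 5 of the algorithm satisfies
$$
2\max(s,1)\le\sigma<4\max(s,1).
$$
For this value, $\Sigma_*\preceq\sigma M/2$ and $\sigma\le4(1+R)$. Let $F_1,\ldots,F_t$ be the contrasts learned with input $\sigma M$. Assume the event in Lemma \ref{witness}(ii), which has conditional probability at least $0.9$.

Take $\Sigma\in\As_k\cap\Us'$ and $\Sigma'\in\Ns$. By \eqref{compare}, $\|\Sigma'-\Sigma_*\|_F\le2sb^{-1/2}\le\sigma b^{-1/2}$. Since $\min(R,1)\ge K_1b^{-1/2}$,
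$$
\frac{\sqrt b}{\sigma}\ip{V_k}{\Sigma-\Sigma'}
\ge\frac{\sqrt b\,R}{16(1+R)}-1
\ge\frac{\sqrt b\,\min(R,1)}{32}-1\ge K_0 .
$$
On the other hand, Lemma \ref{norms}(i), the definition of $\Us'$ and Lemma \ref{witness}(i) give
$$
\|F_j\|_{\Sigma,\Sigma'}\le B\|F_j\|_{\Sigma,\Sigma_*}\le BL^6\|F_j\|_{\Sigma_*,\Sigma_*}\le L^7H
$$
for every $j$. Lemma \ref{witness}(ii) therefore implies $\pi(\As_k\cap\Us')\,\pi(\Ns)\le B^{-21}$. Hence $\pi(\As\cap\Us')\le2B^{-20}$. Since $\Us'\subset\Us$, comparison with \eqref{before} gives
$$
\pi(\Us)-\pi(\Us')\ge B^{-18}-3B^{-20}\ge B^{-19}.
$$
\end{proof}

\subsection{Proof of Theorem \ref{list}}

\begin{proof}
Call a round \emph{productive} if one of the two outcomes in Lemma \ref{progress} occurs. The number of productive rounds stochastically dominates a binomial variable with $B^{21}$ trials and success probability $1/(2B)$. By Chernoff's bound, it exceeds $B^{19}$ with probability at least $1-e^{-B}$. The quantity $\pi(\Us)$ starts at one and never increases, so the second outcome occurs at most $B^{19}$ times. The first outcome must therefore occur at least once.
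\end{proof}

\subsection{Proofs of Theorem \ref{upper} and Corollary \ref{clusters}}

\begin{proof}[Proof of Theorem \ref{upper}]
For large $C$, the choice of $t$ gives $B\ge C^{2a}/\Lambda\ge C^a\ge p$ and $t\le\log C$. Building the list takes at most $C^{1/4}$ draws and operations. Centering the data and computing \eqref{select} take polynomial time.

Let $\pi$ be the empirical distribution of $\Sigma_1,\ldots,\Sigma_C$. Consider an ideal run, in which each draw picks a uniform class and generates new data from that class. It can be coupled with the actual run so that the two agree unless some class is picked twice. That happens with probability at most $C^{-1/2}/2$.

Put $\epsilon_c=r_c+\sqrt{(\log C)/n}+C^{-a}$. Since the loss is truncated at one, it suffices to treat classes for which $\epsilon_c$ is below a small universal constant. For such a class, let $b$ be the largest power of two not exceeding
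$$
\min\{B^2,\ m/(18t),\ r_c^{-2}\},
$$
with $0^{-2}=\infty$. Then $b^{-1/2}\le K\epsilon_c$. In particular $b\ge4K_1^2$, so this block size is one of those used. The ball of radius $b^{-1/2}\ge r_c$ around $\Sigma_c$ has $\pi$ measure at least $C^{-a}\ge1/B$. Apply Theorem \ref{list} with $\Sigma_*=\Sigma_c$, and take a union bound. Except with probability $Ce^{-B}$, the ideal run satisfies
\begin{equation}\label{cover}
\min_{M\in\Ls}d(M,\Sigma_c)\le K\epsilon_c
\end{equation}
for all the classes under consideration.

Now condition on the list from the actual run. It is independent of the second halves and has at most $C$ members. Put $\eta=\sqrt{3(\log C)/m}$. By Hoeffding's inequality, except with probability $4C^{-3}$, every empirical probability in \eqref{select} is within $\eta$ of its mean.

Write $P_i=\N_p(0,M_i)$ and $P=\N_p(0,\Sigma_c)$, and let $|\cdot|_*$ denote the maximum absolute value over the sets $E_{jk}$. By the definition of these sets, $\TV(P_j,P_k)=|P_j-P_k|_*$. For every $i$,
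$$
\TV(P_{i(c)},P_i)\le|\tilde P_{i(c)}-\hat P_c|_*+|\tilde P_i-\hat P_c|_*+2\eta
\le2|\tilde P_i-\hat P_c|_*+2\eta\le2\,\TV(P_i,P)+6\eta .
$$
Thus $\TV(P_{i(c)},P)\le3\min_i\TV(P_i,P)+6\eta$. By \eqref{cover} and \eqref{compare}, this is at most $K\epsilon_c$. Inequality \eqref{tvlower} and the invariance of $d$ under inversion now give \eqref{main}. The total failure probability is at most
$$
C^{-1/2}/2+Ce^{-C^a}+4C^{-3}\le C^{-1/2}
$$
for large $C$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{clusters}]
Every $r_c$ is at most $\rho$, and $\delta<1$. On the event in Theorem \ref{upper}, $d(\hat\Omega_c,\Omega_c)\le\delta$ for all $c$. Estimates from the same cluster are then at distance at most $2\delta+\rho\le3\delta$. Estimates from different clusters are at distance at least $\Delta-2\delta>3\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\begin{proof}
We use two standard facts \citep[Chapter 2]{tsybakov}. A test between two equally likely distributions errs with probability at least $e^{-\KL}/4$. A test among $J$ equally likely distributions, each with divergence at most $\gamma$ from a common reference, errs with probability at least $1-(\gamma+\log2)/\log J$.

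(i) Independently give each class the covariance matrix $I$ or ${\rm diag}(e^\Delta,1,\ldots,1)$, with equal probabilities. By \eqref{compare}, the divergence between the two distributions of a class is at most $n\Delta^2/2=(\log C)/2$. Each label therefore has Bayes error at least $C^{-1/2}/4$.

The posterior distribution factorizes over classes. So any rule finds all the labels with probability at most $(1-C^{-1/2}/4)^C$. It finds the partition with probability at most twice this, since a partition determines the labels up to a swap. Both bounds tend to zero, and the probability that each label occurs at least $C/4$ times tends to one. Finally, an estimator with maximum error below $\Delta/2$ determines all the labels. This proves (i).

(ii) and (iii) Suppose that $N$ observations are available from $\N_p(0,I+A)$, and let $0<\rho\le\min(1/2,p/\sqrt N)$. The symmetric matrices form a space of dimension $k=p(p+1)/2$. By comparing volumes, the ball $\|A\|_F\le\rho/2$ contains at least $8^k$ points at mutual Frobenius distance at least $\rho/16$.

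By \eqref{compare}, the corresponding matrices $I+A$ lie within $d$-distance $\rho$ of $I$. Their spectral norms are at most $5/4$, so \eqref{compare} also shows that their mutual $d$-distances are at least $\rho/40$. The divergence of each sample distribution from the one with $A=0$ is at most
$$
N\|A\|_F^2/2\le p^2/8\le k/4 .
$$
Any test among them thus errs with probability at least $1-(k/4+\log2)/(k\log8)>1/2$. An estimator with error below $\rho/80$ identifies the true matrix. Take $N=n$ for (ii), and $N=nC$ with $\rho=\min(1/2,p/\sqrt{nC})$ for (iii).
\end{proof}

\subsection{Proof of Corollary \ref{mixtures}}

\begin{proof}
Take $C=\lceil(pQ/\epsilon)^{K'}\rceil$ groups, where $K'$ is a large universal constant. Take the constant $K$ in the statement large compared with $K'$, and discard observations so that $n=\lceil K\epsilon^{-2}\log(pQ/\epsilon)\rceil$.

Consider a group from $\N_p(\mu,\Sigma)$ with sample mean $\bar x$. Let $k=\lfloor n/2\rfloor$. Let the rows of the $k\times p$ matrix $X$ be $k$ of the centered vectors from Section \ref{methods}. Simulate $g\sim\N_k(0,I)$. Except with probability $e^{-c_0n}$, for a universal $c_0>0$, we have $\|g\|^2\le n$. In that case put
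$$
X'=g\bar x^T+(I-gg^T/n)^{1/2}X .
$$
Given $g$, the rows $x'_i$ of $X'$ are independent, with distributions $\N_p(g_i\mu,\Sigma)$. Hence the vectors $(g_i,x_i')$ can be coupled, with failure probability at most $e^{-c_0n}$, to an independent sample of size $k$ from $\N_{p+1}(0,\Xi)$, where
$$
\Xi=\begin{pmatrix}1&\mu^T\\ \mu&\Sigma+\mu\mu^T\end{pmatrix}.
$$
With the constants chosen above, the coupling succeeds for all $C$ groups with probability at least $0.99$.

Condition on the component labels, and apply Theorem \ref{upper} to these samples. All but a fraction $QC^{-a}\le\epsilon/4$ of the groups belong to components that occur at least $C^{1-a}$ times. These groups have $r_c=0$. With probability at least $0.99$, all their covariance estimates satisfy $d(\hat\Xi_c,\Xi_c)\le\epsilon/2$.

Under $\N_{p+1}(0,\hat\Xi_c)$, write the conditional distribution of the last $p$ coordinates, given that the first equals $u$, as $\N_p(u\hat\mu_c,\hat\Sigma_c)$. Under the true distribution the first coordinate has variance one. The chain rule for divergence therefore gives
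$$
\KL\{\N_p(\mu_c,\Sigma_c)\,\|\,\N_p(\hat\mu_c,\hat\Sigma_c)\}\le\KL\{\N_{p+1}(0,\Xi_c)\,\|\,\N_{p+1}(0,\hat\Xi_c)\}\le\epsilon^2/8
$$
for these groups. By Pinsker's inequality, each of them is estimated within $\epsilon/4$ in total variation.

Set $\hat P=C^{-1}\sum_c\N_p(\hat\mu_c,\hat\Sigma_c)$. It is within $\epsilon/2$ of the mixture of the true components with their empirical weights. The expected $\ell_1$ error of those weights is at most $\sqrt{Q/C}$. By Markov's inequality it is at most $\epsilon/2$ with probability at least $0.99$. On the intersection of the three events, $\TV(\hat P,P)\le\epsilon$.
\end{proof}

\end{document}
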